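# On the Error of Random Sampling on Parametric Curves: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does it cost to draw a point on a polynomial curve, uniformly for the arc-length, by Chebyshev interpolation and bisection? Chalkis, Katsamaki and Tonelli-Cueto bounded this cost in terms of the error, the degree and a condition number. We give a short, self-contained proof of their theorem. Besides the classical error bound for interpolation, it uses one loop invariant and one application of the binomial theorem. It also lowers the cost per sample from cubic to linear in the degree and the condition number, up to logarithms.

## 1 Introduction

Let $\gamma:I\to\mathbb R^n$ be a polynomial curve of degree $d$. As in [2], we normalize the interval to $I=[-1,1]$. The point $\gamma(\mathfrak t)$ is uniform for the arc-length when the parameter $\mathfrak t$ has density
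$$\varphi:=\frac{\sqrt g}{L},\qquad\text{where}\quad g:=(\gamma_1')^2+\dots+(\gamma_n')^2,\quad L:=\int_I\sqrt g .$$
This paper concerns the cost of sampling from $\varphi$ with a prescribed error.

### 1.1 Sampling on a Curve: What is known?

Olver and Townsend [4] sample from a density by replacing it with a Chebyshev interpolant, whose primitive they invert by bisection. Chalkis, Katsamaki and Tonelli-Cueto [2] analyzed this method for $\varphi$, under the name CurveSampler. Their bounds involve the *condition number*
$$C:=\frac{B}{\min_{t\in I}\|\gamma'(t)\|_2}\ge1,$$
where $B$ is the sum of the absolute values of all coefficients of $\gamma'$. We assume $C<\infty$, since otherwise the algorithm is undefined and the bounds are infinite.

**Theorem 1.1** ([2, Theorems 1.1 and 5.11]). *CurveSampler is an efficient sampler for $\varphi$. It reaches total variation error $2^{-\ell}$ with*
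$$O\big(\ell^3(1+\log dC)^3d^3C^3\big)$$
*on-line operations and, for fixed $d$, with $O(\ell^2(1+\log C)^2C^2)$ off-line operations.*

The pseudocode in [2] has misprints. We use the algorithm that the text and the proof there describe, and we show in §5.1 that this correction is necessary.

### 1.2 Method of Proof and Contributions

The only earlier proof we know is that of [2]. We keep its use of the interpolation error on a Bernstein ellipse, because this error defines the degree chosen by the algorithm, and we prove that bound instead of quoting it. The other parts are replaced as follows.

- **Bisection.** In [2], this is analyzed through conditioned random variables and an inequality for partitions. We bound the output density from above directly, using the loop invariant (Lemma 3.1).
- **The ellipse.** In [2], this needs Bernstein's growth inequality, a Lipschitz estimate from [5], and the inclusion of an ellipse in a neighborhood of $I$. For us, one binomial expansion controls both the ellipse and the size of $\varphi$ on it (Lemma 4.2).
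- **The number of bisection steps.** In [2], this needs a convergence theorem for derivatives of interpolants and an estimate of $\varphi'$. We use neither. The derivative of the interpolant enters only through its logarithm, so a crude bound suffices.

The shorter argument gives the on-line bound $O(dC(\ell+\log dC)^2)$. It also covers two possibilities that [2] does not discuss: the interpolant might take negative values, and $g$ can vanish at a complex point where $\gamma'$ does not.

### 1.3 Related Work

Lemma 4.1 and its proof are classical. They combine Bernstein's coefficient estimate with aliasing; see [6, Chapters 4 and 8]. Controlling a polynomial near $I$ by the sum of its absolute coefficients is the approach of [5, §3]. Lemma 3.1 has a discrete relative in the work of Bremner, Montanaro and Shepherd [1, §3.2], who sample bit strings from a signed approximation of a distribution.

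If any algorithm is allowed, rejection sampling [7, 3] is an easy alternative. Accept a uniform $t\in I$ with probability $\|\gamma'(t)\|_2/B\ge1/C$. An accepted point has density $\varphi$, and $\lceil\ell C\rceil$ trials all fail with probability at most $e^{-\ell}$. This does not prove Theorem 1.1, which concerns one particular algorithm, using two uniform variables per sample.

**Notation.** The function $\log$ has base 2, $\ell\ge1$ is an integer, and $x_+:=\max\{x,0\}$. For functions, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken over $I$. For vectors, $\|\cdot\|_2$ is the Hermitian norm.

**Organization of the paper.** We fix the model in §2 and treat bisection in §3. The theorem is proved in §4. The remarks on implementation in §5 and the conclusions in §6 are not used in the proof.

## 2 What do we ask of a sampler?

If $\mathfrak t$ has density $q$, its *total variation distance* to a probability density $\psi$ on $I$ is
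$$\operatorname{dist}_{\rm TV}(\mathfrak t,\psi):=\sup_{S\text{ Borel}}\Big|\int_S(q-\psi)\Big|=\int_I(q-\psi)_+ .$$
The equality holds because $q-\psi$ has integral zero. Pushing both laws forward by $\gamma$ cannot increase their distance, so it is enough to study the parameter.

A sampler has an *off-line* part, run once, and an *on-line* part, run for each sample. It is *efficient* if it reaches distance $2^{-\ell}$ with on-line cost polynomial in $\ell$ and off-line cost at most exponential in $\ell$.

We count as in [2]. Real arithmetic operations, comparisons and square roots have unit cost. The polynomial $g$, its normalizing constant, the interpolation nodes and the real numbers that determine the algorithm's two integer parameters are treated as given. In §5.2 we show how to do without this convention.

## 3 Bisection with a Signed Density

Let $f:I\to\mathbb R$ be continuously differentiable with $\int_If=1$, and put $F(x):=\int_{-1}^xf$. We do not assume $f\ge0$.

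> **Algorithm 1: BisectionSampler$(f,m)$**
> 1. Draw $\mathfrak u\in[0,1)$ uniformly and set $[a,b]\leftarrow I$.
> 2. Repeat $m$ times: let $c=(a+b)/2$; set $a\leftarrow c$ if $F(c)\le\mathfrak u$, and $b\leftarrow c$ otherwise.
> 3. Output a uniform point $\mathfrak t$ of $[a,b]$.

**Lemma 3.1.** *For every probability density $\psi$ on $I$,*
$$\operatorname{dist}_{\rm TV}(\mathfrak t,\psi)\le\tfrac12\|f-\psi\|_1+2^{-m}\|f'\|_\infty .$$

*Proof.* Cut $I$ into $2^m$ equal cells, and let $\bar f$ be obtained by averaging $f$ on each cell. The mean distance from a fixed point of a cell to the points of that cell is at most half its length, so $\|\bar f-f\|_\infty\le2^{-m}\|f'\|_\infty$.

The loop preserves $F(a)\le\mathfrak u<F(b)$. It therefore ends in a given cell $[a,b]$ with probability at most $(F(b)-F(a))_+$. In other words, the density $q$ of $\mathfrak t$ satisfies $q\le\bar f_+$. Since $\psi\ge0$ and $\int_I(\bar f-\psi)=0$,
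$$\int_I(q-\psi)_+\le\int_I(\bar f-\psi)_+=\tfrac12\|\bar f-\psi\|_1\le\tfrac12\|f-\psi\|_1+\|\bar f-f\|_\infty .\qquad\square$$

## 4 Sampling from the Curve

If $d=1$, then $\varphi$ and all its interpolants equal $1/2$, and bisection samples exactly. So let $d\ge2$. Then $g$ has degree $2d-2>0$ and no zero in $I$.

Put $J(w):=(w+w^{-1})/2$. For $r>1$, the *Bernstein ellipse* $E_r$ is the image under $J$ of the circle $|w|=r$. These ellipses are nested and fill $\mathbb C\setminus I$. The algorithm uses the two numbers
$$\rho:=\min\{r>1: g\text{ has a zero on }E_r\},\qquad M:=\max_{E_\rho}\frac{\sqrt{|g|}}{L}.$$
The first is called $\rho^*(\gamma)$ in [2, Theorem 5.6].

### 4.1 Chebyshev interpolation

The Chebyshev polynomials are defined by $T_j(\cos\theta)=\cos j\theta$. Let $p_k$ be the polynomial of degree at most $k$ that agrees with $\varphi$ at the zeros of $T_{k+1}$, which we call the *nodes*.

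**Lemma 4.1.** $\|\varphi-p_k\|_\infty\le 4M\rho^{-k}/(\rho-1)$.

*Proof.* The open region inside $E_\rho$ is convex and contains no zero of $g$. So $\varphi$ extends holomorphically to it, with $|\varphi|\le M$ by the maximum principle for $g$. Hence $\varphi\circ J$ has a Laurent series $\sum a_jw^j$ on $\rho^{-1}<|w|<\rho$. Symmetry gives $a_{-j}=a_j$, and Cauchy's estimate gives $|a_j|\le M\rho^{-j}$. Taking $|w|=1$, we obtain
$$\varphi=a_0+2\sum_{j\ge1}a_jT_j\quad\text{on }I.$$

Interpolate term by term. The terms with $j\le k$ are reproduced exactly, and $T_{k+1}$ has interpolant $0$. For $j>k+1$, the sum $T_j+T_{|j-2k-2|}=2T_{k+1}T_{j-k-1}$ vanishes at the nodes. By induction, the interpolant of every $T_j$ is thus bounded by $1$ on $I$. The total error is at most $4\sum_{j>k}|a_j|\le4M\rho^{-k}/(\rho-1)$. $\square$

### 4.2 The speed on the ellipse

**Lemma 4.2.** *We have $\|\varphi\|_\infty\le C/2$, $\;M\le C\rho^d$ and $\;\log\rho\ge1/(2dC)$.*

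*Proof.* Scaling $\gamma$ changes none of these quantities, so assume that the minimal speed is $1$. Then $B=C$, $L\ge2$ and $1\le\|\gamma'\|_2\le C$ on $I$. This gives the first claim.

Take $z=J(\rho e^{i\theta})\in E_\rho$ and $x=J(e^{i\theta})\in I$. Then $|z-x|\le\frac12(\rho-1)+\frac12(1-\rho^{-1})\le\rho-1$. Expanding $z^j=(x+(z-x))^j$ gives $|z^j-x^j|\le\rho^j-1$. Summing over the monomials of $\gamma'$,
$$\|\gamma'(z)-\gamma'(x)\|_2\le C(\rho^d-1).\tag{4.1}$$
Thus $\sqrt{|g(z)|}\le\|\gamma'(z)\|_2\le C\rho^d$, which gives the second claim.

Now choose $z\in E_\rho$ with $g(z)=0$, and write $\gamma'(z)=\alpha+i\beta$ with $\alpha,\beta\in\mathbb R^n$. Then $\|\alpha\|_2^2-\|\beta\|_2^2=\operatorname{Re}g(z)=0$. Applying (4.1) to the real and imaginary parts,
$$1\le\|\gamma'(x)\|_2\le\|\gamma'(x)-\alpha\|_2+\|\beta\|_2\le2C(\rho^d-1).$$
Since $1+s\ge2^s$ on $[0,1]$, we get $\rho^d\ge1+\frac1{2C}\ge2^{1/(2C)}$. $\square$

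### 4.3 The algorithm

> **Algorithm 2: CurveSampler$(\gamma,\ell)$**
> 1. *(Off-line)* Let $k$ be the least positive integer with
> $$M\rho^{-k}/(\rho-1)\le2^{-\ell-5}.\tag{4.2}$$
> 2. *(Off-line)* Compute $f:=p_k/\int_Ip_k$ and its primitive $F$.
> 3. *(Off-line)* Set $m:=1+\ell+\lceil\log\max\{1,\|f'\|_\infty\}\rceil$.
> 4. *(On-line)* Output $\mathfrak t:=$ BisectionSampler$(f,m)$.

### 4.4 Error and complexity

**Theorem 4.3.** *Put $\Lambda:=\ell+\log dC$. The output of CurveSampler satisfies $\operatorname{dist}_{\rm TV}(\mathfrak t,\varphi)\le2^{-\ell}$. The algorithm uses $O(d^2C^2\Lambda^2)$ off-line operations and $O(dC\Lambda^2)$ on-line operations, with absolute constants.*

Both costs are polynomial in $\ell$, and $\Lambda\le\ell(1+\log dC)$. So this contains Theorem 1.1.

*Proof.* **The error.** Let $\varepsilon:=2^{-\ell-3}$ and $A:=\int_Ip_k$. Lemma 4.1 and (4.2) give $\|p_k-\varphi\|_\infty\le\varepsilon$. Hence $|A-1|\le2\varepsilon\le\frac12$ and
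$$\|f-\varphi\|_1\le\frac{\|p_k-\varphi\|_1+|1-A|}{A}\le8\varepsilon=2^{-\ell}.$$
Step 3 ensures $2^{-m}\|f'\|_\infty\le2^{-\ell-1}$. By Lemma 3.1, the error is at most $2^{-\ell}$.

**The size of $k$.** By Lemma 4.2, $\rho-1\ge\ln\rho\ge1/(3dC)$, and the left side of (4.2) is at most $3dC^2\rho^{d-k}$. Using $\log\rho\ge1/(2dC)$ again,
$$k\le d+\big\lceil2dC\big(\ell+5+\log(3dC^2)\big)\big\rceil=O(dC\Lambda).\tag{4.3}$$

**The size of $m$.** We have $\|f\|_\infty\le2(C/2+\varepsilon)\le2C$. Write $f=\sum_{j\le k}c_jT_j$. The $c_j$ are the cosine coefficients of $f(\cos\theta)$, so $|c_j|\le4C$. Also $|T_j'(\cos\theta)|=j\,|\sin j\theta/\sin\theta|\le j^2$. Hence $\|f'\|_\infty\le4Ck^3$, and so $m=O(\Lambda)$.

**The cost.** Evaluating $\varphi$ at the nodes takes $O(dk)$ operations. Interpolation takes $O(k^2)$, and integration and normalization take $O(k)$. The on-line part evaluates $F$ at $m$ points, with $O(k)$ operations each. These counts hold in the monomial basis (Newton's and Horner's schemes) and in the Chebyshev basis (cosine sums and the three-term recurrence). The totals are $O(dk+k^2)=O(d^2C^2\Lambda^2)$ off-line and $O(km)=O(dC\Lambda^2)$ on-line. $\square$

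## 5 Remarks on Implementation

### 5.1 The printed pseudocode

Two misprints in [2] are evident. Algorithm 3 there interchanges the two branches of the bisection. Line 7 of Algorithm 4 integrates the interpolant without its normalization.

A third is in line 5 of Algorithm 4, which reads
$$k=5+\ell+\big\lceil(\log M-\log(\rho-1))/\log\rho\big\rceil .$$
The term $5+\ell$ belongs in the numerator. Moving it there gives (4.2), which is exactly the inequality used in [2, (5.10)]. If $\rho\ge2$, the printed value also satisfies (4.2) and exceeds ours by at most $\ell+5$, so our proof covers it. If $\rho<2$, it can fail.

To see this, take $\gamma(t)=(t,t^2)$. Then $g=1+4t^2$, $\rho=(1+\sqrt5)/2<2$, and the printed $k$ is $\ell$ plus a constant. For large $\ell$, Lemma 4.1 gives $f>0$, so Lemma 3.1 puts the output within $2^{-\ell-1}$ of $f$. Suppose that it were always within $2^{-\ell}$ of $\varphi$. Then $\|\varphi-f\|_1=O(2^{-k})$.

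Now $f(\cos\theta)\sin\theta$ is a sine polynomial of degree at most $k+1$. So the $(k+2)$th sine coefficient of $h(\theta):=\varphi(\cos\theta)\sin\theta$ would be $O(2^{-k})$, and $h$ would extend holomorphically to the strip $|\operatorname{Im}\theta|<\ln2$. This is impossible, because $h^2=g(\cos\theta)\sin^2\theta/L^2$ has a simple zero in that strip, at $\theta=\pi/2-i\ln\rho$.

### 5.2 And if only the coefficients are given?

The proof of Theorem 4.3 works for any $k=O(dC\Lambda)$ satisfying (4.2), and any $m=O(\Lambda)$ at least as large as in step 3. This freedom lets us avoid computing $\rho$, $M$ and $\|f'\|_\infty$. The length $L$ is not needed either, because it cancels from $f$.

First form $g$ and $B$, with $O(nd^2)$ operations. Let $C'$ be the least power of two such that $C'^2g-B^2>0$ on $I$. Then $C<C'\le2C$, and Sturm sequences find $C'$ with $O(d^2(1+\log C))$ operations.

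Evaluate the explicit bound in (4.3) with $C'$ in place of $C$, rounding the logarithm up. Let $k+1$ be the least power of two exceeding the result, and use $4C'k^3$ in place of $\|f'\|_\infty$ in step 3. The half-angle formula gives the node $x_0=\cos\frac{\pi}{2k+2}$ with $\log(k+1)$ square roots. The other nodes are $T_3(x_0),T_5(x_0),\dots,T_{2k+1}(x_0)$.

Once $g$ and $B$ are formed, this version meets both bounds of Theorem 4.3 with every operation counted.

## 6 Conclusions

The analysis of CurveSampler needs only three short lemmas, and they give a cost per sample that is nearly linear in $dC$.

The proof also yields a sharper condition number, a question raised in [2, §7]. After scaling, $C$ enters Theorem 4.3 only as an upper bound for the speed and through (4.1). Both roles can be played by
$$\kappa:=\frac{\max_I\|\gamma'\|_2}{\min_I\|\gamma'\|_2}\le C.$$
Indeed, Bernstein's inequality states that $\max|h'|\le d\max|h|$ for every real trigonometric polynomial $h$ of degree at most $d$. Applied to the linear projections of $v(\theta):=\gamma'(\cos\theta)$, it gives $\|v^{(j)}(\theta)\|_2\le\kappa d^j$ for real $\theta$. Taylor's series then gives $\|v(\theta-i\ln\rho)-v(\theta)\|_2\le\kappa(\rho^d-1)$, which is (4.1) for $\kappa$. So Theorem 4.3 holds with $\kappa$ in place of $C$.
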